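# DISCONTINUOUS FEEDBACK WITH INFINITELY MANY TIME LAGS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks which past values of the state a feedback control can use, if it is merely a Borel function of those values and the trajectory is to be determined by the noise. The question comes from Section 7 of Kushner [1]. There the maximum principle is extended to controls which are Lipschitz relative to a measure on the time lags, and it is reported that an extension to discontinuous controls did not succeed. Since the variational method compares trajectories on one probability space, it needs first of all a strong solution.

We take a sequence of lags $e_1>e_2>\cdots\to0$ and the closed loop system

$$dx(t)=b\big(t,x(t-e_1),x(t-e_2),\dots\big)\,dt+dz(t),\tag{1}$$

where $z$ is a Brownian motion in $R^d$ and $b$ is bounded and Borel. The present state is available to $b$, since $x(t)=\lim x(t-e_k)$. The answer depends on the spacing of the lags.

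* If $\sup_k e_{k+1}/e_k<1$, then every such equation has a pathwise unique strong solution, in every dimension.
* If $d\ge2$ and $e_{k+1}/e_k\to1$ at least as fast as $1-(\log k)^{-1-\epsilon}$, then some such equation has no strong solution.

Thus, for $d\geq2$ and $e_k=\exp(-k^\gamma)$, arbitrary bounded Borel drifts are allowed **if and only if $\gamma\ge1$**. Size alone is not the reason. For $d\ge2$ and each $\gamma<2$, there is also a bad sequence with $e_k\le\exp(-k^\gamma)$ for large $k$.

Zvonkin [2] and Veretennikov [3] treated bounded Borel functions of the present state, and finitely many lags reduce to that case by the method of steps. Tsirelson [4] gave a bounded functional drift with no strong solution. His drift reads the path at fixed instants, so its lags sweep out intervals. Bachmann [5] allows a singular dependence on the present together with a Lipschitz dependence on the past. Baños, Haferkorn and Proske [6] allow certain measurable functionals of the past, but insert additional fractional noises into the drift. We know of no earlier result for arbitrary Borel functions of infinitely many constant lags.

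Section 2 formulates the problem. Section 3 states an estimate of Davie [7] and derives three lemmas. The linearized equation is treated in Section 4, where it is shown that $N$ lacunary lags produce a growth rate of at most $CN$, however rough the drift. Section 5 proves strong solvability and deduces the existence of optimal controls. The counterexamples are in Section 6, and Section 7 lists what remains open.

## 2. Problem Formulation and Background

**Notation.** Vectors and matrices carry the Euclidean norm, $|I|$ is the length of an interval, and $\|X\|=(E|X|^2)^{1/2}$. For $I=[s,t]$, write $Z(I)=Z(t)-Z(s)$. The set of lags is $\mathcal L$. The drift at time $t$ along the path $x$ is written $b_t(x)$, or $b_t$.

**The Problem.** A continuous nonrandom history is given on $(-\infty,0]$. A solution of (1) is adapted to a filtration for which $z$ is a Brownian motion. It is *strong* if it is adapted to the completed filtration of $z$. By Girsanov's theorem a solution exists on some probability space, and the law of $(x,z)$ is unique. We wish to know when the solution is strong for every $b$.

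**Assumptions.** The following hold in Sections 3 and 4, where $0\le t\le1$. Constants $C$ depend only on $d$ and $q$.

(I-1) $0<q<1$, $1\le e_0\le q^{-2}$, and $q^2\le e_{j+1}/e_j\le q$ for $j\ge0$.

(I-2) $x$ is a Brownian motion relative to a filtration $\mathcal F_t$, with $x(0)=0$.

(I-3) $b(t,y_1,\dots,y_N)$ is Borel, $|b|\le1$, and its $y$-derivatives of every order are bounded. It does not depend on $y_j$ when $t\le e_j$.

(I-4) The Jacobian $\partial_jb$ with respect to $y_j$ satisfies $|\partial_jb|\le C/e_N$.

Put $p_j=p_j(t)=(t-e_j)^+$, so that $p_0=0$ and $b_t=b(t,x(p_1),\dots,x(p_N))$. Put $\delta_j=(1-q)e_j/4$. Each of the two gaps adjacent to $e_j$ has length at least $4\delta_j$.

For a continuous adapted $Z$ which vanishes on $(-\infty,0]$, define

$$|Z|_t=\sup_{r\le t}\|Z(r)\|,\qquad [Z]_t=\sup_{I\subset[0,t]}|I|^{-1/2}\|Z(I)\|.$$

Note that $|Z|_t\le[Z]_t$. The derivative of a functional in the direction $Z$ is denoted by $D_Z$. Thus $D_Zb_t=\sum_j\partial_jb_t\,Z(p_j)$.

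## 3. An Estimate of Davie and Some Consequences

Davie [7, Proposition 2.1] proves that, for Borel $|g|\le1$ and a Brownian motion $W$ in $R^d$,

$$E\Big(\int_0^1[g(t,W(t)+y)-g(t,W(t))]\,dt\Big)^4\le C|y|^4.$$

If $g$ has a bounded continuous gradient, we may let $y\to0$ and rescale to get

$$E\Big|\int_0^h\nabla g(t,W(t))\,dt\Big|^4\le Ch^2.\tag{2}$$

We first center the derivatives of $b$. For $t>e_j$, let

$$c_j=E\Big[\sum_{i\ge j}\partial_ib_t\,\Big|\,\mathcal F_{p_{j-1}}\Big],\qquad \alpha_j=\partial_jb_t-c_j+c_{j+1},$$

where $c_{N+1}=0$. For $t\le e_j$, let $c_j=\alpha_j=0$. Then $E[\alpha_j|\mathcal F_{p_{j-1}}]=0$, and summation by parts gives

$$D_Zb_t=\sum_j\alpha_jZ(p_j)+\sum_jc_j[Z(p_j)-Z(p_{j-1})].\tag{3}$$

By Gaussian integration by parts, $c_j$ is the conditional regression coefficient of $b_t$ on the increment $x(p_j)-x(p_{j-1})$. Hence Bessel's inequality gives, for every $K$,

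$$(p_j-p_{j-1})|c_j|^2\le1,\qquad \sum_{j>K}(p_j-p_{j-1})E[|c_j|^2|\mathcal F_{p_K}]\le1.\tag{4}$$

Lemmas 1 and 2 do not use (I-4).

**Lemma 1.** *Let $I=[s,t]$, and let $\xi$ be a nonrandom Borel vector function with $|\xi|\le1$. Then*

$$E\Big[\Big|\int_I\alpha_j\xi\,dr\Big|^4\,\Big|\,\mathcal F_{p_j(s)}\Big]\le C|I|^2.$$

*Proof.* We may suppose that $s\ge e_j$. First let $h=|I|\le\delta_j$. The interval $V=(s-e_j,s-e_j+2h)$ contains no point $p_i(r)$ with $i\neq j$, $r\in I$. Condition on $\mathcal F_{s-e_j}$ and on the path after $V$. On $V$, the path is then a known linear function plus a standard Brownian bridge. On the first half of $V$, the law of that bridge has density at most $2^{d/2}$ with respect to Wiener measure. So (2) bounds the integral of $\partial_jb\,\xi$. Also $\int_I(|c_j|+|c_{j+1}|)\le Ch^{1/2}$ by (4).

A longer $I$ is cut into equal pieces of length between $\delta_j/2$ and $\delta_j$. Since $E[\alpha_j|\mathcal F_{p_{j-1}}]=0$ and $e_{j-1}\le C\delta_j$, the integrals over the pieces fall into at most $C$ sequences of martingale differences, apart from at most $C$ initial terms. Apply Burkholder's inequality. Q.E.D.

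Adding Lemma 1 over the lags would give a mean square of order $N^2|I|$. The next lemma saves a factor $N$.

**Lemma 2.** *Let $1\le K<N$, $r\ge0$ and $I\subset[r+e_K,1]$. For nonrandom Borel vector functions $\xi_j$ with $|\xi_j|\le1$,*

$$\sum_{j>K}E\Big[\Big|\int_I\alpha_j\xi_j\,dt\Big|^2\,\Big|\,\mathcal F_r\Big]\le C|I|.$$

*Proof.* All expectations are conditional on $\mathcal F_r$, and the indices $i,j$ run over $K+1,\dots,N$.

1°. Cut $I$ as in Lemma 1. Distant pieces are orthogonal. The terms $c_j,c_{j+1}$ contribute at most $C\delta_j\int_IE(|c_j|^2+|c_{j+1}|^2)$, whose sum over $j$ is at most $C|I|$ by (4). It remains to estimate the correlation of $\partial_jb_t$ and $\partial_jb_{t+h}$ for $|h|\le\delta_j$. Define

$$r_i(h)=\tfrac12\min\{\delta_i,\operatorname{dist}(e_i+h,\mathcal L)\},\qquad O(t,h)=\bigcup_i\,(t-e_i-r_i(h),\ t-e_i+r_i(h)).$$

Let $\Phi_j(t,h)$ be the mean square of the conditional expectation of $\partial_jb_t$ given the path outside $O(t,h)$.

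The open sets $O(t,h)$ and $O(t+h,-h)$ are disjoint. The first misses $t+h-\mathcal L$, and the second misses $t-\mathcal L$. By the Markov property, we may therefore replace the two factors in turn by their conditional expectations, and

$$|E[\partial_jb_t\xi_j(t)\cdot\partial_jb_{t+h}\xi_j(t+h)]|\le\tfrac12[\Phi_j(t,h)+\Phi_j(t+h,-h)].$$

So it suffices to prove, for each $t$, that

$$\sum_j\int_{|h|\le\delta_j}\Phi_j(t,h)\,dh\le C.\tag{5}$$

2°. Given the path outside the disjoint intervals $(p_i-\delta_i,p_i+\delta_i)$, the $x(p_i)$ are independent Gaussian vectors, with variance $\delta_i/2$ in each coordinate. Expand $b_t=\sum_nb_{(n)}$ in Hermite polynomials, where $n_i$ is the total degree in $x(p_i)$. Put $\lambda_i=n_i/\delta_i$.

Differentiation in $x(p_j)$ multiplies the squared norm of $b_{(n)}$ by $2\lambda_j$ and lowers $n_j$ by one. Conditioning on the path outside $O(t,h)$ multiplies the squared norm of a term of degree $n$ by $\prod_i(1-r_i/\delta_i)^{n_i}$. Both operations preserve orthogonality. Since $r_j\le\delta_j/2$,

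$$\Phi_j(t,h)\le4\sum_nE|b_{(n)}|^2\,\lambda_j\exp\Big(-\sum_ir_i(h)\lambda_i\Big).\tag{6}$$

3°. Fix $n$. If $\delta_i\ge|h|$, then $r_i(h)=|h|/2$. We claim that all but $C$ of the other indices have $r_i(h)=\delta_i/2$. At most $C$ of them have $e_i>|h|/2$. If $e_i\le|h|/2$ and $|e_i+h-e_m|<\delta_i$, then $h<e_m<2h$, and $e_i$ is within a factor 2 of $e_m-h$. By (I-1), this leaves at most $C$ pairs $(i,m)$.

Let $\Lambda(h)=\sum_{\delta_i\ge|h|}\lambda_i$, and let $m(h)$ be the number of $i$ with $\delta_i<|h|$ and $n_i\neq0$. Then

$$\sum_j\int_{|h|\le\delta_j}\lambda_je^{-\sum r_i\lambda_i}dh\le C\int\Lambda(h)e^{-|h|\Lambda(h)/2}e^{-m(h)/2}dh.$$

On the set $\{m(h)=m\}$ the function $\Lambda$ is constant, so this set contributes at most $4e^{-m/2}$ to the last integral. Now (6) and $\sum_n E|b_{(n)}|^2\le1$ give (5). Q.E.D.

From now on $N$ is large and $\ell=N^{-10}$.

**Lemma 3.** *Let $I=[s,t]$, $h=|I|$ and $[Z]_t\le H$. Then*

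$$\Big\|\int_I\alpha_jZ(p_j)\,dr\Big\|\le Ch^{1/2}|Z|_t+CNhH.$$

*If also $\|Z(I')\|\le H\ell^{-1/2}|I'|$ for all $I'\subset[0,t]$, then the factor $N$ can be replaced by $\log N$.*

*Proof.* We use the dyadic summation of [7]. Cut $I$ into $2^m$ equal pieces, and freeze $Z(p_j)$ at the left end of each piece. For $m=0$, Lemma 1 gives the first term.

Passing from $m-1$ to $m$ adds $2^{m-1}$ terms. Each is an integral of $\alpha_j$ over a piece, multiplied by an increment of $Z$ that is measurable for the σ-algebra in Lemma 1. Their sum has norm at most $ChH$. Under the second hypothesis it has norm at most $ChH\min\{1,(2^{-m}h/\ell)^{1/2}\}$.

By (I-4) and (4), the error at stage $m$ is at most $ChH2^{-m/2}/e_N$. Stop at $m=CN$. Q.E.D.

## 4. The Linearized Equation

Define $\mathcal AZ(t)=\int_0^tD_Zb_r\,dr$.

**Theorem 1.** *Assume (I-1)–(I-4). Let $R$ be adapted, with $R(0)=0$ and $|\dot R|\le2$, and let $J=R+\mathcal AJ$. There are $N_0$ and $C_0$, depending only on $d$ and $q$, such that for $N\ge N_0$*

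$$|J|_t\le CN^2e^{C_0Nt}[R]_1,\qquad 0\le t\le1.$$

*Proof.* For fixed $N$, the process $J$ has a nonrandom Lipschitz constant, so all the norms below are finite. Throughout, $I=[s,t]$ and $h=|I|$. Let $K$ be the least index with $e_K\le\ell$, so that $K\le C\log N$. The proof has four parts.

1°. *An expansion.* By (3), (4) and Lemma 3,

$$\|\mathcal AZ(I)\|\le CNh^{1/2}|Z|_t+CN^2h[Z]_t.\tag{7}$$

Call $I_a=[(a-1)\ell,a\ell]$ a cell. Let $\phi_n$ be the piecewise linear hat function with value 1 at $n\ell$ and support $I_n\cup I_{n+1}$. Define a delayed interpolation and its error by

$$\bar Z=\sum_n\phi_n\,Z((n-2)\ell),\qquad \Pi Z=Z-\bar Z.$$

Let $[Z]_t'$ be defined as $[Z]_t$ is, but using only intervals of length at most $\ell$. Then $|\Pi Z|_t\le C\ell^{1/2}[Z]_t'$ and $[\Pi Z]_t\le C[Z]'_t$. By (7),

$$[\mathcal A\Pi Z]_t\le CN^2[Z]_t',\qquad [\mathcal A\Pi Z]_t'\le CN^{-3}[Z]_t'.\tag{8}$$

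Substituting the equation for $J$ into itself gives

$$J=R+\mathcal A\Pi R+\mathcal A\bar J+\mathcal A\Pi\mathcal A\bar J+\mathcal A\Pi\mathcal A\Pi J.\tag{9}$$

By (8), the first two terms have $[\cdot]_t\le CN^2[R]_1$, and the last has $[\cdot]_t\le CN^{-1}[J]_t$.

2°. *The first order term.* We show that

$$\|\mathcal A\bar J(I)\|\le C(Nh)^{1/2}|J|_t+C(\log N)^2h[J]_t.\tag{10}$$

Use (3), and note that $\bar J$ satisfies both hypotheses of Lemma 3 with $H=C[J]_t$. By (4), the terms containing $c_j$ contribute at most

$$Ch[J]_t\sum_j\min\{1,(e_{j-1}/\ell)^{1/2}\}\le CKh[J]_t.$$

Lemma 3 handles the $K$ terms containing $\alpha_j$ with $j\le K$. For the remaining ones, put

$$T_a=\sum_{j>K}\int_{I\cap I_a}\alpha_j\bar J(p_j)\,dr.$$

This vanishes for $a\le2$. Otherwise its multipliers are convex combinations of the $J(n\ell)$ with $a-4\le n\le a-2$. Lemma 2 with $r=(a-2)\ell$, and Schwarz's inequality in $j$, give $\|T_a\|^2\le CN|I\cap I_a|\,|J|_t^2$. Moreover, $T_a$ is $\mathcal F_{a\ell}$-measurable and has conditional mean zero given $\mathcal F_{(a-2)\ell}$. So nonadjacent $T_a$ are orthogonal, and (10) follows.

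3°. *The second order term.* Let $Y=\mathcal A\Pi\mathcal A\bar J$. We show that

$$\|Y(I)\|\le CNh|J|_t+CN^{-1}h^{1/2}[J]_t.\tag{11}$$

By (8) and (10), $[Y]_t'\le CN^{-2}[J]_t$. So we may suppose that $I$ is a union of cells.

Put $\chi_m=\sum_{n\le m+1}\phi_n$, and define the functionals

$$F_a=\int_{I_a}b_r\,dr,\qquad \beta_m(r)=\chi_m(r)\int_{I_m\cap[0,r]}b_u\,du.$$

The process $\beta_m$ is adapted, vanishes outside $I_m\cup I_{m+1}\cup I_{m+2}$, and has $|\dot\beta_m|\le1$. Let $k_n=\phi_nv_n$, where $v_n=J((n-2)\ell)$ is treated as a parameter in all differentiations.

For Lipschitz $Z$ we have $\Pi Z(r)=\sum_m\chi_m(r)\int_{I_m\cap[0,r]}dZ$. Hence $\Pi\mathcal A\bar J=\sum_{m,n}D_{k_n}\beta_m$. It follows that $Y(I_a)=\sum_{m,n}X_{amn}$, where each term is a commutator. Dropping subscripts,

$$X=D_{D_k\beta}F=D_k(D_\beta F)-D_\beta(D_kF).\tag{12}$$

A term can be nonzero only if $a\ge m\ge n\ge3$, and both $(a-m)\ell$ and $(m-n)\ell$ are within $3\ell$ of $\mathcal L$. So there are at most $C(\log N)^2$ possible pairs of offsets $(a-m,m-n)$.

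Consider (3) with $Z=k$, integrated over an interval $I'$ with $|I'|\le\ell$. Given $\mathcal F_{(n-1)\ell}$, each of the $2N$ terms has conditional $L^4$ norm at most $C|v_n||I'|^{1/2}$. For the $\alpha_j$ terms this is Lemma 1. For the others it follows from (4) and $|k(p)-k(p')|\le|v_n|(|p-p'|/\ell)^{1/2}$.

Thus $[D_k\beta]_t\le CN|J|_t$ and $|D_k\beta|_t\le CN\ell^{1/2}|J|_t$. By (7),

$$\|X\|\le B\equiv CN^3\ell|J|_t.\tag{13}$$

This bound is too crude to be summed directly, and we improve it by integrating by parts. Let $G$ be the union of the interiors of $I_n\cup I_{n+1}$ and $I_m\cup I_{m+1}\cup I_{m+2}$. Let $\Xi$ be a bounded random vector which depends only on $\mathcal F_{(n-1)\ell}$ and on the path outside $G$. Write $W(Z)=\int\dot Z\cdot dx$.

For $Z=k$ or $Z=\beta$, the shift $x\mapsto x+\epsilon Z$ leaves $\Xi$ unchanged. Differentiating Girsanov's formula at $\epsilon=0$, as in Bismut [8], gives

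$$E[\Xi\cdot D_Z\Psi]=E[\Xi\cdot\Psi\,W(Z)].$$

Apply this to the smooth functionals $\Psi=D_\beta F$, $FW(k)$ and $D_kF$. By (12), $E[\Xi\cdot X]=E[\Xi\cdot X^*]$, where

$$X^*=F\Big(W(k)W(\beta)-\int\dot k\cdot\dot\beta\,dr\Big)-(D_kF)\,W(\beta).$$

We have $|F|\le\ell$ and $|\int\dot k\cdot\dot\beta|\le2|v_n|$. The conditional $L^4$ norms of $W(k)$ and $W(\beta)$ are at most $C|v_n|\ell^{-1/2}$ and $C\ell^{1/2}$. In $D_kF$, only the terms of (3) with $j\le K$ survive when $a-n\ge3$. Therefore $\|X^*\|\le B^*$, where

$$B^*=CN\ell|J|_t\quad\text{if }a-n\le2,\qquad B^*=CK\ell|J|_t\quad\text{otherwise}.\tag{14}$$

Now fix the offsets, write $X_a$ for the corresponding term, and let $S_a$ be the partial sums over the cells of $I$. The term $X_a$ depends only on $v_n$ and on the path over $(I_a\cup I_m)-\mathcal L$. This set is covered by $C\log N$ cells, and it moves by translation as $a$ varies. So, after at most $C\log N$ terms are removed from $S_{a-1}$, what remains is an admissible $\Xi$ for $X_a$. Since $B^*\le B$, it follows that

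$$\|S_a\|^2\le\|S_{a-1}\|^2+2B^*\|S_{a-1}\|+CB^2\log N.$$

There are $h/\ell$ steps, so

$$\max_a\|S_a\|\le2(h/\ell)B^*+C(h\log N/\ell)^{1/2}B.$$

Sum over the offsets, using (13) and (14). Only six pairs have $a-n\le2$. This proves (11).

4°. *Conclusion.* For $h\le1/N$, (9)–(11) give

$$h^{-1/2}\|J(I)\|\le CN^{1/2}|J|_t+CN^{-1/2}(\log N)^2[J]_t+CN^2[R]_1.$$

For $h>1/N$, the left side is at most $2N^{1/2}|J|_t$. So, for large $N$,

$$[J]_t\le CN^{1/2}|J|_t+CN^2[R]_1.$$

Also $|J|_t\le|J|_s+(t-s)^{1/2}[J]_t$. If $t-s\le c/N$ with $c$ small, then $|J|_t\le2|J|_s+CN^2[R]_1$. Iteration proves the theorem. Q.E.D.

## 5. Lacunary Lags

**Lemma 4.** *Assume (I-1) and (I-2). Let $b(t,y_1,y_2,\dots)$ be Borel, with $|b|\le1$, and independent of $y_j$ when $t\le e_j$. There is a $b^N$ satisfying (I-3) and (I-4) such that, for every $I\subset[0,1]$,*

$$\Big\|\int_I(b_t-b^N_t)\,dt\Big\|\le CNe_N^{1/2}.$$

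*Proof.* Average $b$ over the Brownian increments after time $p_N$. This gives a function $g(t,y_1,\dots,y_N)$ with $g_t=E[b_t|\mathcal F_{p_N}]$. The differences $b_t-g_t$ at times more than $e_N$ apart are orthogonal. So their integral has norm at most $Ce_N^{1/2}$.

For a constant shift $y\in R^{Nd}$ of the arguments of $g$, the change in $\int_Ig_t\,dt$ has norm at most $Ce_N^{-1/2}\sum_j|y_j|$. For smooth $g$, this follows by applying Lemma 1 and (4) to the translates of $g$, since $\partial_jg=\alpha_j+c_j-c_{j+1}$. For Borel $g$ it follows by mollification, since the $x(p_j)$ with $p_j>0$ have a joint density.

Let $b^N$ be the convolution of $g$ with the Gaussian density of standard deviation $e_N$ in each coordinate. Q.E.D.

**Theorem 2.** *Let $\sup_ke_{k+1}/e_k<1$. For every $d$, every bounded Borel $b$, and every continuous history, (1) has a strong solution on $[0,\infty)$, and pathwise uniqueness holds.*

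*Proof.* By Brownian scaling, suppose that $|b|\le1$. Adding unused lags does not change (1). On $[0,1]$, the history, the value $x(0)$ and the lags which are at least 1 can be absorbed into $b$. So we may assume (I-1), zero history, and the hypotheses on $b$ in Lemma 4.

Let $x$ be any solution, and put $R(t)=\int_0^t(b_r-b_r^N)(x)\,dr$. For $0\le\theta\le1$, solve the Lipschitz equation

$$x^\theta(t)=z(t)+\int_0^tb_r^N(x^\theta)\,dr+\theta R(t).$$

Then $x^1=x$, while $x^0$ is a functional of $z$ which does not depend on the choice of $x$.

Each $x^\theta$ has drift bounded by 3, so it is a Brownian motion under a Girsanov measure $P^\theta$. The densities of these measures and of $P$, relative to one another, have uniformly bounded second moments. Lemma 4 applies under $P^1$. Together with $|R(I)|\le2|I|$, it gives

$$E^\theta|R(I)|^2\le2|I|\,E^\theta|R(I)|\le CNe_N^{1/2}|I|.$$

The derivative $J=\partial x^\theta/\partial\theta$ satisfies $J=R+\mathcal AJ$, with $\mathcal A$ formed from $b^N$ along $x^\theta$. Apply Theorem 1 under $P^\theta$, return to $P$, and integrate in $\theta$. The result is

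$$E|x(t)-x^0(t)|\le CN^3q^{N/4}e^{C_0Nt}.\tag{15}$$

Choose $T_0\le1$ with $C_0T_0<\frac14\log(1/q)$, and let $N\to\infty$. Any two solutions with the same $z$ then agree on $[0,T_0]$.

The number $T_0$ does not depend on the history or on $b$. Conditioning on the common past at times $T_0,2T_0,\dots$ therefore gives pathwise uniqueness for all time. The Yamada–Watanabe theorem [9] gives the strong solution. Q.E.D.

In [1] an optimal control is assumed to exist. For the following systems its existence can be proved, on the given probability space.

**Corollary.** *Let the lags be as in Theorem 2, and consider*

$$dx=[f_0(x,t)+f_1(x,t)u]\,dt+dz,\qquad 0\le t\le T,$$

*with a fixed history and bounded Borel $f_0,f_1$. Admit all Borel controls $u(t,x(t-e_1),\dots)$ with values in a compact convex set. Then the set of trajectories is compact in the norm $\|\max_{t\le T}|x(t)|\|$.*

In particular, a cost $Eh(x(T))$ attains its minimum under any feasible system of equality or weak inequality constraints on quantities $Eg_i(x(t_i),Ex(t_i))$, if $h$ and the $g_i$ are continuous and of at most quadratic growth.

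*Proof.* Rescale so that $T=1$. Any sequence of controls has a subsequence $u_n$ converging weakly to an admissible $u$ in $L^2$ of the product of Lebesgue and Wiener measures. The drifts $b_n$ then converge weakly to the drift $b$ of $u$.

Fix $N$. The functions $b_n^N$ of Lemma 4 are equi-Lipschitz in $y$. Also $\int_0^tb_n^N(r,y)\,dr\to\int_0^tb^N(r,y)\,dr$, since this is the integral of the bounded function $b_n$ against a fixed integrable density. Hence $\int_0^t(b^N_n)_r\,dr\to\int_0^tb_r^N\,dr$ uniformly on compact sets of paths.

Lemma 4 and Girsanov's theorem remove the superscript $N$, uniformly in $n$. So any limit in law of $(x_n,x,z)$ consists of two solutions for $b$ with the same noise. They coincide by Theorem 2. As in Gyöngy and Krylov [10], $x_n\to x$ in probability, and the differences are uniformly bounded. Q.E.D.

## 6. Equations with No Strong Solution

The counterexamples rest on an averaging effect. The mean of $M$ well separated lagged values fluctuates more slowly than the state, but it responds fully to a common displacement of those values.

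We use shear drifts with random phases. Such flows are familiar from mixing theory [11], as is the use of negative moments of the separation [12]. Hess-Childs and Rowan [13] use a random drift to disprove pathwise uniqueness for Markov equations with drift of negative regularity. Here the drift must stay bounded, and the amplification comes from the lags.

Let $d=2$ and $\lambda=\lambda_n=2^{-n}$.

**Definition.** A *block of level $n$ and gain $G$* consists of

* an interval of length $L\le\lambda^{5/4}$;
* a partition of it into sets $\Gamma$, each a finite union of intervals and of measure $G\lambda^2$;
* a piecewise constant choice of finite nonempty sets $A(t)\subset\mathcal L\cap(0,\lambda^{5/4}]$.

Write $\hat\omega(t)$ for the mean of $\omega(t-e)$ over $e\in A(t)$. We require that, for a two-sided planar Brownian motion $z$,

$$E|\hat z(t)-\hat z(t')|^2\le\lambda^2/4\quad\text{whenever }t,t'\text{ lie in the same }\Gamma.\tag{16}$$

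**Lemma 5.** *Suppose that for all large $n$ there is a block of level $n$ and gain $G_n\le n^2$, and that $\sum1/G_n<\infty$. Then there is a Borel drift with $|b|\le1$ for which (1), with zero history, has no strong solution on any interval $[0,T]$.*

*Proof.* 1°. Stage $n$ consists of the least number of consecutive translates of the block of level $n$ whose total length is at least $(100\log4)/G_n$. These lengths are summable. Let the stages $n\ge n_0$ fill an interval $(0,T_*)$, with stage $n+1$ just before stage $n$. Here $n_0$ is large, so each stage is much longer than the lags used in it or in the next stage.

For each block choose a uniform unit vector $\mathbf v$, and for each $\Gamma$ a uniform phase $\varphi_\Gamma$. All these are independent of one another and of $z$. Set

$$b_t(x)=\mathbf v^\perp\sin\big(\mathbf v\cdot\hat x(t)/\lambda+\varphi_\Gamma\big),\qquad t\in\Gamma,$$

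and $b=0$ after $T_*$. For each $t_0>0$, this drift is Lipschitz in the path, uniformly for $t\ge t_0$.

Fix $m$. Let $x$ and $\tilde x$ equal $z$ and $z+(\lambda_m,0)$ until stage $m$ begins, and let them follow (1) afterwards. Put $\Delta=\tilde x-x$ and $\kappa=\lambda^{1/4}$. Then

$$|\dot\Delta(t)|\le\lambda^{-1}\max_{[t-\lambda^{5/4},\,t]}|\Delta|.$$

As long as $|\dot\Delta|\le2|\Delta|/\lambda$ has held, with $\lambda$ taken from the stage in progress, Gronwall's inequality bounds this maximum by $e^{4\kappa}|\Delta(t)|\le\frac32|\Delta(t)|$. So that inequality persists. Consequently $\Delta\ne0$, and

$$\Delta(r)=\Delta(s)+O(\kappa|\Delta(s)|),\qquad |r-s|\le\lambda^{5/4}.\tag{17}$$

2°. Consider a block $[s,s+L)$. Put $g=GL$, $w=\Delta(s)/\lambda$ and $V(t)=\lambda/|\Delta(t)|$. We claim that

$$EV(s+L)\le(1-g/100)\,EV(s)+Cg.\tag{18}$$

Condition on $z$, on the choices made for earlier blocks, and on $\mathbf v$. Then $\Delta(s+L)=\Delta(s)+S\mathbf v^\perp$, where

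$$S=\sum_\Gamma\operatorname{Im}(e^{i\varphi_\Gamma}\zeta_\Gamma),\qquad \zeta_\Gamma=\int_\Gamma e^{i\mathbf v\cdot\hat x/\lambda}\big(e^{i\mathbf v\cdot\hat\Delta/\lambda}-1\big)dt.$$

There is no drift in the direction $\mathbf v$ during the block, so the $\zeta_\Gamma$ do not depend on its phases. Averaging over the phases gives $E_\varphi S=0$ and $E_\varphi S^2=\frac12\sum|\zeta_\Gamma|^2$. By (17),

$$\zeta_\Gamma=G\lambda^2\big[\Theta_\Gamma(e^{i\mathbf v\cdot w}-1)+O(\kappa|w|)\big],$$

where $\Theta_\Gamma$ is the mean of $e^{i\mathbf v\cdot\hat x/\lambda}$ over $\Gamma$. In particular $E_\varphi S^2\le Cg|\Delta(s)|^2$.

Let $\eta$ be the mean of $|\hat z(t)-\hat z(t')|^2/\lambda^2$ over $\Gamma\times\Gamma$ and over all $\Gamma$ in the block. We use $\cos y\ge1-y^2/2$, and the fact that the drift changes $\hat x(t)-\hat x(t')$ by only $O(\kappa\lambda)$. The average of the $|\Theta_\Gamma|^2$ then lies between $1-\eta/2-O(\kappa)$ and $1$.

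Let $\psi$ be the angle between $w$ and $\mathbf v^\perp$, and let $\epsilon=S/|\Delta(s)|=O(\kappa)$. By Taylor's formula,

$$V(s+L)=V(s)\big[1-\epsilon\cos\psi+\tfrac12\epsilon^2(3\cos^2\psi-1)+O(\kappa\epsilon^2)\big].$$

Suppose that $|w|\le w_0$, a small constant. Then

$$E_\varphi V(s+L)\le V(s)\Big[1+\frac g4\Big(3\sin^2\psi\cos^2\psi-\big(1-\frac\eta2\big)\sin^2\psi+O(\kappa+w_0)\Big)\Big].$$

Averaging over $\mathbf v$ turns the inner parenthesis into $-\frac18+\frac\eta4+O(\kappa+w_0)$. If $|w|>w_0$, then $V(s)<1/w_0$, and the same averaged bound holds with an added term $Cg/w_0$.

Finally, $\eta$ depends only on the increments of $z$ after time $s-\lambda^{5/4}$. By (17), $V(s)$ is within a factor $1+O(\kappa)$ of a variable independent of those increments. So (16) gives $E[V(s)\eta]\le(\frac14+O(\kappa))EV(s)$. Since $\frac14(-\frac18+\frac1{16})=-\frac1{64}$, (18) follows for small $w_0$ and large $n_0$.

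3°. By (18), a stage replaces $EV$ by at most $\frac14EV+C$. The passage to the next stage doubles $V$, and initially $V=1$. Hence $E|\Delta(T_*)|^{-1}$ is bounded uniformly in $m$. By Fatou's lemma, we can fix all the directions and phases so that it remains bounded along a sequence $m\to\infty$.

The laws of $(x,\tilde x,z)$ are tight, and $b_t$ is bounded and continuous in the path. Any limit therefore consists of two solutions of (1), with zero history and the same Brownian motion, for which $x(T_*)\neq\tilde x(T_*)$ w.p.1. By the Lipschitz property for $t\ge t_0$, they differ on every interval $[0,T]$.

If one solution were a functional of $z$ on $[0,T]$, uniqueness of the law of $(x,z)$ would force both to equal that functional. This is a contradiction. Q.E.D.

**Theorem 3.** *Let $d\ge2$. In each of the following cases there is a Borel drift with $|b|\le1$ such that (1), with zero history, has no strong solution on any interval $[0,T]$.*

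*(a) The lags are any sequence with $\log(e_k/e_{k+1})\le\rho_k$, where $\rho_k$ is nonincreasing and $\sum\rho_k/k<\infty$.*

*(b) Given $\gamma<2$, the lags are a suitable sequence with $e_k\le\exp(-k^\gamma)$ for all large $k$.*

*Proof.* Give the coordinates after the second one zero drift. It suffices to find the blocks required by Lemma 5.

(a) We may suppose that $\rho_k\ge1/k$. Since $\rho_k\to0$, we have $\log(1/e_k)=o(k)$. So for large $n$, every interval of logarithmic length $\rho_n$ in $[\lambda^{3/2},\lambda^{5/4}]$ contains a lag. Choosing from alternate intervals gives $M=\lfloor cn/\rho_n\rfloor\le n^2$ lags, where $c>0$ is a small constant. They are at least $\lambda^{3/2}/n$ apart.

Let $A(t)$ be this set, and let the block be a single interval $\Gamma$ of length $M\lambda^2/8$. The $M$ increments which make up $\hat z(t)-\hat z(t')$ are independent, so its mean square is $2|t-t'|/M$. Thus (16) holds, with $G_n=M/8$. Moreover $\sum1/G_n\le C\sum\rho_n/n<\infty$.

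(b) We may suppose that $\gamma\geq1$. Choose $\nu$ with $\frac12<\nu<1/\gamma$. Put $a_i=(5/4)^i$, $\sigma_i=2^{-a_i}$ and $M_i=\lfloor a_i^\nu\rfloor$. Let $\mathcal L$ be the union, over large $i$, of the progressions

$$\{\sigma_i,2\sigma_i,\dots,2M_i\sigma_i\}.$$

A lag in the $i$th progression has index $k\le Ca_i^\nu$ and size at most $e^{-ca_i}$. So $e_k\le\exp(-k^\gamma)$ for large $k$.

Given a large $n$, choose $i$ with $4n/3\le a_i\le7n/4$, and write $\sigma=\sigma_i$, $M=M_i$. The block is $[0,M\sigma)$. For $t=r+j\sigma$ with $0\le r<\sigma$ and $0\le j<M$, let

$$A(t)=\{(j+1)\sigma,\dots,(j+M)\sigma\}.$$

Then $\hat\omega(t)=M^{-1}\sum_{l=1}^M\omega(r-l\sigma)$ depends only on $r$.

Cut $[0,\sigma)$ into equal intervals of length between $M\lambda^2/16$ and $M\lambda^2/8$. Let each $\Gamma$ consist of the $t$ whose $r$ lies in one of them. As before, (16) holds. Each $\Gamma$ now has $M$ pieces, so $M^2/16\le G_n\le M^2/8$. Thus $G_n$ is of order $n^{2\nu}$, where $1<2\nu<2$. Q.E.D.

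## 7. Remarks on Extensions

For $e_k=\exp(-k^\gamma)$, Theorem 2 applies when $\gamma\ge1$, and Theorem 3(a) applies when $0<\gamma<1$ and $d\geq2$. This gives the threshold stated in the introduction. At the borderline, geometric lags supply blocks with gain of order $n$. This is the order of the rate in Theorem 1, and it just fails to make $\sum1/G_n$ converge. In Theorem 3(b) the arithmetic progressions allow each average to be reused, which squares the gain.

Some cases are not settled. The two theorems do not cover ratios which tend to 1 very slowly, such as $e_{k+1}/e_k=1-1/\log k$. The counterexamples need two dimensions, so for $d=1$ we have only the positive result. The noise has been taken to be additive and nondegenerate. Finally, Section 5 supplies strong trajectories and optimal controls for discontinuous lagged feedback, but we have not proved a maximum principle for this class.
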